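# Revealed Dynamics Mismatch and the Critical Opponent in Robust Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Maximum Causal Entropy (MCE) inverse reinforcement learning (IRL) compensates for a dynamics mismatch by training against an opponent whose strength is supplied from outside. We ask how much mismatch the expert's state occupancy reveals by itself. We show that the least action noise that makes this occupancy optimal for a nontrivial reward equals the largest opponent strength at which the robust objective is bounded below. With $m$ actions, linear programming approximates this number within a factor $m-1$, and for $m\ge3$ every smaller constant factor is NP-hard. The same linear program removes the noise it detects, and its improvement over standard MCE IRL is exactly minimax in one-decision problems. With two actions, robust MCE IRL at the revealed strength recovers every uniquely optimal expert facing worst-case noise below $1/3$.

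## 1 Introduction

An IRL learner that matches an expert's state occupancy also copies the expert's accidents. If the expert's environment occasionally pushes it off course, a learner in a cleaner environment goes off course deliberately. Viano et al. [1] address this with robust MCE IRL. An opponent takes control with probability $1-\alpha$, the player and the opponent jointly match the occupancy, and the player is deployed alone.

To choose $\alpha$, [1] relies on an external estimate of the expert's dynamics. Its follow-up [2] asks that the uncertainty set contain those dynamics. The theoretical case for the opponent is also limited: when matching is feasible, the robust bound of [1] is weaker than the standard one, and an improvement is proved for one three-state example with known mismatch.

We ask: *how much mismatch does the demonstration itself reveal, and how much of the resulting loss can the learner remove?* Our contributions are the following:

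1. We identify the revealed mismatch with the exact threshold for boundedness of the robust objective. Up to this threshold, gradient descent matches the occupancy from every initialization (Section 3).
2. We determine, for every number of actions, which constant gaps in the revealed mismatch can be decided in polynomial time and which are NP-hard (Section 4).
3. We bound the performance gap by an explicit multiple of the gap of standard MCE IRL, prove a matching lower bound, and obtain exact recovery without knowing the mismatch (Section 5).

## 2 Problem Setup

This section recalls the model of [1], with $\beta=1-\alpha$ denoting the opponent strength.

### 2.1 Environment and Reward

The learner's environment is a finite Markov decision process (MDP) $M=\{\mathcal S,\mathcal A,T,\gamma,P_0\}$ with $m=|\mathcal A|\ge2$ and $\gamma\in(0,1)$. Features are one-hot, so a reward is a vector $\theta\in\mathbb R^{\mathcal S}$. A *decision state* has two actions with different transition laws. We assume that one exists.

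We call $M$ a *one-decision* MDP if every transition leads to an absorbing state. We call it *mirrored* if every state $s$ has an involution $a\mapsto\bar a$ of $\mathcal A$ such that $T(\cdot|s,a)+T(\cdot|s,\bar a)$ does not depend on $a$. Every two-action MDP is mirrored. The example in [1, Theorem 4] has both properties.

### 2.2 Policy and Performance

For a stationary policy $\pi$, let $T_\pi$ be its transition matrix, $H^\pi(s)$ the entropy of $\pi(\cdot|s)$, and $\rho^\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P[s_t=s\mid\pi,M]$. A reward $\theta$ is *nontrivial* if $\langle\theta,\rho^\pi\rangle$ depends on $\pi$. The performance gap under the true reward $\theta^*$ is
$$\Delta(\pi)=\frac1{1-\gamma}\Big(\max_{\pi'}\langle\theta^*,\rho^{\pi'}\rangle-\langle\theta^*,\rho^\pi\rangle\Big).$$

We write $[\pi,\sigma]_\beta=(1-\beta)\pi+\beta\sigma$. Running this mixture in $M$ is equivalent to running $\pi$ under the dynamics
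$$T^{\beta,\sigma}(\cdot|s,a)=(1-\beta)T(\cdot|s,a)+\beta T_\sigma(\cdot|s).$$
These are the perturbations of the action-robust game [4], which Algorithm 1 of [1] solves.

### 2.3 Learner and Expert

The learner knows $M$ and the expert's state occupancy $\rho$. We assume that $\rho>0$ and that $\rho=\rho^p$ for some policy $p$. The second condition is automatic when the expert's dynamics have the form $T^{\epsilon,\sigma}$. Standard MCE IRL [3] matches $\rho$, so its gap is $\Delta_{\rm MCE}=\Delta(p)$.

For $\beta\in[0,1)$, robust MCE IRL minimizes
$$U_\beta(\theta)=\max_\pi\min_\sigma\big\langle\theta+H^\pi,\rho^{[\pi,\sigma]_\beta}\big\rangle-\langle\theta,\rho\rangle .$$
For $u\in\mathbb R^{\mathcal S}$, put $q_u(s,a)=\langle T(\cdot|s,a),u\rangle$. The game is solved by the unique fixed point of the contraction
$$V(s)=\theta(s)+\log\sum_a e^{\gamma(1-\beta)q_V(s,a)}+\gamma\beta\min_a q_V(s,a).\tag{1}$$
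An *equilibrium pair* consists of $\pi(a|s)\propto e^{\gamma(1-\beta)q_V(s,a)}$ and any $\sigma$ supported on the minimizers in (1). We study Algorithm 1 of [1] with plain gradient steps in place of Adam:
$$\theta_{k+1}=\theta_k-(1-\gamma)^2g_k,\qquad g_k=\rho^{[\pi_k,\sigma_k]_\beta}-\rho,\tag{2}$$
where $(\pi_k,\sigma_k)$ is any equilibrium pair for $\theta_k$.

## 3 Revealed Mismatch and the Critical Opponent

This section relates the mismatch needed to explain $\rho$ to the robust objective. The proofs are in Appendix B.

### 3.1 Characterization of the Revealed Mismatch

For $\epsilon\in[0,1)$, an *$\epsilon$-explanation* of $\rho$ is a triple $(\theta,\pi,\sigma)$ such that $\theta$ is nontrivial, $\pi$ is optimal for $\theta$ under $T^{\epsilon,\sigma}$, and $\rho^{[\pi,\sigma]_\epsilon}=\rho$. Its noise is *worst-case* if $\sigma$ uses only minimizers of $q_u(s,\cdot)$, where $u$ is the value function of $[\pi,\sigma]_\epsilon$. The *revealed mismatch* is the least $\epsilon$ that admits an explanation.

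Define the flows
$$z(\pi)=\sum_s\rho(s)T_\pi(\cdot|s),\qquad b=\frac{\rho-(1-\gamma)P_0}{\gamma},$$
and put $h(u)=\sum_s\rho(s)\max_aq_u(s,a)$. We use three nonnegative one-step regrets:
$$G_\pi(u)=h(u)-\langle z(\pi),u\rangle,\qquad G(u)=h(u)-\langle b,u\rangle,\qquad W(u)=h(u)+h(-u).$$
They belong to $\pi$, to the demonstrator, and to the worst policy, since $W(u)=\max_\sigma G_\sigma(u)$. Finally, let
$$\beta_*=\min_{u:\,W(u)>0}\frac{G(u)}{W(u)}\in\big[0,\tfrac12\big].\tag{3}$$

**Theorem 1.** *Let $\beta\in[0,1)$.*

*(a) The revealed mismatch equals $\beta_*$. If $\beta_*>0$, every $\beta_*$-explanation has worst-case noise.*

*(b) Every opponent $\sigma$ admits a player $\pi$ with $\rho^{[\pi,\sigma]_\beta}=\rho$ if and only if $\beta\le\beta_*$.*

*(c) If $\beta>\beta_*$, then $\inf U_\beta=-\infty$. If $\beta\le\beta_*$, then*
$$\inf_\theta U_\beta(\theta)=\min_\sigma\ \max\big\{\langle H^\pi,\rho\rangle:\rho^{[\pi,\sigma]_\beta}=\rho\big\}\ \ge\ 0 .$$

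The proof applies convex duality to the polytope of flows. Part (a) gives a reason to model the noise as adversarial: the smallest noise that explains the data always is. Part (c) shows that the robust objective selects the opponent whose maximum entropy player has the *least* entropy.

For deterministic $T$, the number $\beta_*$ has a direct interpretation. For a set $C\subset\mathcal S$, draw a state from $\rho$, conditioned on having actions that lead both inside and outside $C$. Then $\beta_*$ is the minimum over $C$ of the probability that the demonstrator moves outside $C$.

**Corollary 1.** *If the expert is optimal for a nontrivial reward under $T^{\epsilon,\sigma}$, then $U_\beta$ is unbounded below for every $\beta>\epsilon$. The same holds at $\beta=\epsilon>0$ unless the noise is worst-case.*

Thus any safety margin above the true noise level makes the objective unbounded. The larger class $\{(1-\beta)T+\beta\bar T:\bar T\text{ arbitrary}\}$, with which [1] first formulates the problem, does not avoid this. Its dual is unbounded for every $\rho$ once $\beta>1/|\mathcal S|$ (Appendix B.3).

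### 3.2 Convergence of Robust MCE IRL

The minimizing player need not be unique (Appendix B.3). Nevertheless, $\beta_*$ also governs the algorithm.

**Theorem 2.** *If $\beta\le\beta_*$, then from every $\theta_0$ the iteration (2) satisfies*
$$\sum_{k\ge0}\|g_k\|_2^2\le\frac{2U_\beta(\theta_0)}{(1-\gamma)^2},\qquad\text{where }U_\beta(0)=\log m .$$
*If $\beta>\beta_*$ and $U_\beta(\theta_0)<0$, then $\|\theta_k\|_2\to\infty$ and $\sum_k\|g_k\|_2^2=\infty$.*

The proof uses that $U_\beta$ is a minimum of uniformly smooth functions, so the usual descent inequality still applies.

## 4 Computing the Revealed Mismatch

This section determines how accurately $\beta_*$ can be computed from rational inputs $(M,\rho)$. The proofs are in Appendix C.

### 4.1 Approximation via Linear Programming

Consider the largest probability that a matching policy can reserve for every action:
$$\lambda=\max\{t:\ \text{some policy }p\text{ has }z(p)=b\text{ and }p(a|s)\ge t\text{ for all }s,a\}.\tag{4}$$

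**Theorem 3.** *We have $\lambda\le\beta_*\le(m-1)\lambda$, and $\beta_*=m\lambda/2$ in mirrored MDPs. Two linear programs produce an $\epsilon$-explanation with $\epsilon\le(m-1)\beta_*$.*

For example, if the expert's noise has level $\epsilon$ and gives every action probability at least $c$, then $c\epsilon\le\lambda\le\beta_*\le\epsilon$.

### 4.2 Tightness of the Approximation

**Theorem 4.** *Fix $m\ge2$, a rational $\gamma\in(0,1)$, and rationals $0<\beta_1<\beta_2<1/2$. Distinguishing $\beta_*\le\beta_1$ from $\beta_*>\beta_2$ is possible in polynomial time if $\beta_2\ge(m-1)\beta_1$. Otherwise it is NP-hard, even in one-decision MDPs.*

The reduction is from Label Cover. Rewards range over a linear space, so we cannot force them to encode probability distributions on labels. The main step controls signed, unnormalized encodings using a penalty that costs a true labeling very little.

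**Corollary 2.** *For every $m\ge3$ and rational $\beta\in(0,1/2)$, deciding whether $U_\beta$ is bounded below is coNP-complete. For $m=2$, it is a linear program.*

## 5 Removing the Revealed Mismatch

This section compares learners that use the revealed mismatch with standard MCE IRL. The proofs are in Appendix D.

### 5.1 Upper Bound on the Performance Gap

If $\lambda<1/m$, take a solution $p^\lambda$ of (4) and remove its uniform component:
$$\pi^{\rm LP}(a|s)=\frac{p^\lambda(a|s)-\lambda}{1-m\lambda}.$$
Let $C_\pi$ be the maximum of $\rho^\pi(s)/\rho(s)$ over decision states. The learner can compute it.

**Theorem 5.** *Let $\theta^*$ be any reward with $\Delta_{\rm MCE}>0$, let $u^*$ be its optimal value function in $M$, and put $r=G(u^*)/W(u^*)$.*

*(a) If $\lambda<1/m$, then*
$$\Delta(\pi^{\rm LP})\le C_{\pi^{\rm LP}}\,\frac{1-\lambda/r}{1-m\lambda}\,\Delta_{\rm MCE}.$$

*(b) If $M$ is mirrored, $\beta\le\beta_*$ and $\beta<1/(m+1)$, then every accumulation point $\pi$ of the players in (2) satisfies*
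$$\Delta(\pi)\le C_\pi\,\frac{1-\beta/r}{1-(m+1)\beta}\,\Delta_{\rm MCE}.$$

*If decision states can occur only at times $0,\dots,\tau$, the two constants are at most $(1-m\lambda)^{-\tau}$ and $(1-\beta)^{-\tau}$, respectively.*

If the expert has noise level $\epsilon$ and its intended actions are also optimal in $M$, then $r\le\epsilon$. For $\epsilon(m+\tau)\ll1$, the two learners therefore remove at least about a fraction $\lambda/\epsilon$ and $\beta/\epsilon$ of the loss. Part (b) fails without the mirror condition, and its threshold $1/3$ for two actions is sharp (Appendix D.4).

**Corollary 3.** *Let $(\theta^*,\pi^E,\sigma^E)$ be an $\epsilon$-explanation of $\rho$.*

*(a) If $\sigma^E$ is uniform, then $\epsilon=m\lambda$ and $\pi^{\rm LP}$ is optimal in the expert's MDP.*

*(b) Suppose that $M$ is mirrored, the noise is worst-case, $\epsilon<1/2$, and at each state all of the expert's optimal actions have the same transition law. Then $\epsilon=\beta_*$ and $T_{\pi^{\rm LP}}=T_{\pi^E}$. If $\epsilon<1/(m+1)$, every accumulation point $\pi$ of the players in (2) at $\beta=\beta_*$ also has $T_\pi=T_{\pi^E}$.*

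Part (b) extends the recovery of the expert's policy in [1, Theorem 4] from one example to all two-action MDPs. It needs no horizon restriction, and the opponent strength is computed from $\rho$.

### 5.2 Lower Bound on the Performance Gap

In a one-decision MDP, $C_\pi=1$ and the expert's optimal actions are optimal in $M$. For every $\epsilon$-explanation, Theorem 5(a) therefore gives the factor $(1-\lambda/\epsilon)/(1-m\lambda)$. No learner can guarantee a smaller factor, even if it is told $\epsilon$.

**Theorem 6.** *For every $m\ge2$ and $0<\lambda_0\le\epsilon<1/m$, there are a one-decision MDP and an occupancy $\rho$ with $\lambda=\beta_*=\lambda_0$ such that the following holds. For every policy $\pi$, the reward of some $\epsilon$-explanation with worst-case noise gives*
$$\Delta(\pi)\ge\frac{1-\lambda_0/\epsilon}{1-m\lambda_0}\,\Delta_{\rm MCE},\qquad\Delta_{\rm MCE}>0 .$$

## 6 Related Work

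The closest works are [1, 2], which adapt action-robust RL [4] to imitation and take the opponent strength as an input. Methods that infer the expert's dynamics [5, 6] fit a model to states and actions. Other approaches to imperfect experts use rankings [7], declared suboptimality levels [8], or queries to a noisy expert [9]. Our learner receives only one state occupancy.

Inverse optimization has considered inferring the size of an uncertainty set [10, 11]. In particular, Chan and Kaw [10] find a smallest perturbation of explicitly listed constraints that makes a given solution optimal. Theorem 4 shows that the analogous question for state occupancies is intractable.

Several tools come from elsewhere. The number $\beta_*/(1-\beta_*)$ is the Minkowski symmetry of the flow polytope about $b$, and the support-function description behind Theorem 1(b) is classical; see Belloni and Freund [12]. Symmetry is computable for a polytope given by inequalities, whereas ours is given as a Minkowski sum. Subtracting a largest mixture component, as in $\pi^{\rm LP}$, parallels maximal denoising of labels [13]. Reducing two-prover games to continuous optimization is an established technique [14], and our penalty on tuples resembles fortification [15].

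## 7 Conclusions

The least mismatch that explains a demonstration is also the greatest opponent strength at which the robust MCE IRL objective stays bounded. We determined its approximability and showed how a learner can use it to improve on occupancy matching.

The results assume an exact occupancy, a finite MDP, and action-noise perturbations. The revealed mismatch is a lower bound on the true noise level and can vanish when that level is positive. Theorem 4 uses stochastic transitions, and we do not know whether the factor $C_\pi$ in Theorem 5 is necessary.

## A Appendix Structure

- Appendix B proves Theorems 1 and 2 and the remarks of Section 3.
- Appendix C proves Theorems 3 and 4 and Corollary 2.
- Appendix D proves Theorems 5 and 6 and Corollary 3.

## B Further Details of Section 3

### B.1 Auxiliary Lemmas

The Bellman flow equation of a policy has a unique solution. Hence $\rho^\pi=\rho$ if and only if $z(\pi)=b$.

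We also use the performance difference identity [16]. If $u=(I-\gamma T_{\pi'})^{-1}\theta$ is the value function of $\pi'$, then
$$\langle\theta,\rho^\pi-\rho^{\pi'}\rangle=\gamma\sum_s\rho^\pi(s)\sum_a\big(\pi(a|s)-\pi'(a|s)\big)q_u(s,a).\tag{5}$$

The set $\{W=0\}$ consists of the $u$ for which every $q_u(s,\cdot)$ is constant. It is a proper subspace, and adding its elements changes neither $G$ nor $W$. So the minimum in (3) is attained on the unit sphere of its orthogonal complement. Since $G\ge0$ and $G(u)+G(-u)=W(u)$, it lies in $[0,1/2]$.

**Lemma 1.** *Fix $\sigma$ and $\beta\in[0,1]$. Some $\pi$ has $\rho^{[\pi,\sigma]_\beta}=\rho$ if and only if $G\ge\beta G_\sigma$ everywhere. Any such $\pi$ satisfies*
$$G=(1-\beta)G_\pi+\beta G_\sigma.\tag{6}$$

*Proof.* Matching means $b-\beta z(\sigma)=(1-\beta)z(\pi)$, which gives (6). The polytope of all $z(\pi)$ has support function $h$. Hence $\pi$ exists exactly when $\langle b-\beta z(\sigma),u\rangle\le(1-\beta)h(u)$ for all $u$. This rearranges to $G\ge\beta G_\sigma$. ∎

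**Lemma 2.** *Let $\epsilon<1$, let $p=[\pi,\sigma]_\epsilon$ match $\rho$, and let $\theta=(I-\gamma T_p)u$. Then $(\theta,\pi,\sigma)$ is an $\epsilon$-explanation if and only if $W(u)>0$ and $G_\pi(u)=0$.*

*Proof.* If $W(u)=0$, then $\theta$ is trivial by (5). Otherwise, some pair $(s,a)$ has $q_u(s,a)\ne\sum_{a'}p(a'|s)q_u(s,a')$. Changing $p$ to $a$ at $s$ alone leaves $s$ reachable, and it changes the return by (5). So $\theta$ is nontrivial.

Now apply (5) to $[\tilde\pi,\sigma]_\epsilon$ and $p$, whose difference is $(1-\epsilon)(\tilde\pi-\pi)$. If $\pi$ is greedy for $q_u$, no $\tilde\pi$ improves on it. If it is not greedy, a change at one state improves on it. Since $\rho>0$, being greedy is equivalent to $G_\pi(u)=0$. ∎

### B.2 Proof of Theorem 1

Part (b) follows from Lemma 1 and $W=\max_\sigma G_\sigma$.

For (a), an $\epsilon$-explanation with value function $u$ has $W(u)>0$ and
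$$G(u)=\epsilon G_\sigma(u)\le\epsilon W(u),$$
by Lemma 2 and (6). Hence $\epsilon\ge\beta_*$. If $\epsilon=\beta_*>0$, then $G_\sigma(u)=W(u)$, so the noise is worst-case.

Conversely, let $u$ attain (3) and choose $\sigma$ with $G_\sigma(u)=W(u)$. Part (b) supplies a matching player $\pi$ at strength $\beta_*$. Equation (6) gives $G_\pi(u)=0$, and Lemma 2 gives an explanation.

For (c), define
$$U_{\beta,\sigma}(\theta)=\max_\pi\langle\theta+H^\pi,\rho^{[\pi,\sigma]_\beta}\rangle-\langle\theta,\rho\rangle\ \ge\ U_\beta(\theta).$$
Let $(\pi,\sigma)$ be an equilibrium pair. With $\sigma$ fixed, $V$ solves the player's soft Bellman optimality equation. With $\pi$ fixed, it solves the opponent's Bellman optimality equation. The pair is therefore a saddle point, and $U_\beta(\theta)=U_{\beta,\sigma}(\theta)$. Consequently $U_\beta=\min_\sigma U_{\beta,\sigma}$, and the finitely many deterministic opponents suffice.

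Express the objective in $U_{\beta,\sigma}$ through the state-action occupancy under $T^{\beta,\sigma}$. It is concave and continuous on a compact convex set, and affine in $\theta$. By the minimax theorem, $\inf_\theta U_{\beta,\sigma}$ is the largest $\langle H^\pi,\rho\rangle$ among matching players, or $-\infty$ if there is none. Minimizing over $\sigma$ and using (b) proves (c). ∎

Corollary 1 follows from (a) and (c).

### B.3 Remarks of Section 3

**Deterministic dynamics.** Shift $u$ to be nonnegative. Maxima, minima and averages over successor states all decompose over level sets. Thus $G(u)=\int_0^\infty G(\mathbf 1_{\{u>t\}})\,dt$, and likewise for $W$. An indicator $\mathbf 1_C$ therefore attains (3), and its ratio is the stated conditional probability.

**The larger uncertainty class.** Since $b$ is a probability vector, some state $v$ has $b(v)\le1/|\mathcal S|$. Let $\bar T$ always move to $v$. Every player then has occupancy at least $(1-\gamma)P_0(v)+\gamma\beta$ at $v$. At $\theta=-t\mathbf 1_{\{v\}}$, the dual is at most $\log m-t\gamma(\beta-b(v))$. This tends to $-\infty$ if $\beta>1/|\mathcal S|$.

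**Nonuniqueness.** Let one initial state have three actions leading to distinct absorbing states, with demonstrated frequencies $(0.6,0.2,0.2)$. At $\beta=0.1$, the deterministic opponents give the players $(5,2,2)/9$, $(6,1,2)/9$ and $(6,2,1)/9$. The last two have the least entropy. Each is a softmax whose least likely action is its opponent's action, so each arises at a minimizer of $U_\beta$.

### B.4 Proof of Theorem 2

Fix $\sigma$, and let $V,Q,\pi$ be the soft-optimal values and policy under $T^{\beta,\sigma}$. They are smooth in $\theta$ by the implicit function theorem. Differentiating the soft Bellman equations in a direction $d$ gives
$$Q'=d+\gamma T^{\beta,\sigma}V',\qquad V'=\mathbb E_\pi Q',$$
$$Q''=\gamma T^{\beta,\sigma}V'',\qquad V''=\mathbb E_\pi Q''+\operatorname{Var}_\pi Q'.$$
Since $U_{\beta,\sigma}=(1-\gamma)\langle P_0,V\rangle-\langle\theta,\rho\rangle$, its gradient is $\rho^{[\pi,\sigma]_\beta}-\rho$. Since $|Q'|\le\|d\|_\infty/(1-\gamma)$, its second derivative is
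$$\sum_s\rho^{[\pi,\sigma]_\beta}(s)\operatorname{Var}_\pi Q'(s,\cdot)\le\frac{\|d\|_2^2}{(1-\gamma)^2}.$$
With $\eta=(1-\gamma)^2$, it follows that
$$U_\beta(\theta_{k+1})\le U_{\beta,\sigma_k}(\theta_{k+1})\le U_\beta(\theta_k)-\tfrac\eta2\|g_k\|_2^2 .$$
If $\beta\le\beta_*$, sum this inequality and use $U_\beta\ge0$.

Now suppose that $U_\beta(\theta_0)=-c<0$. Entropy is nonnegative, so $\langle\theta_k,g_k\rangle\le U_\beta(\theta_k)\le-c$. Therefore
$$\|\theta_{k+1}\|_2^2\ge\|\theta_k\|_2^2+2\eta c,\qquad\|g_k\|_2\ge c/\|\theta_k\|_2 .$$
If $\sum_k\|g_k\|_2^2$ were finite, Cauchy–Schwarz would give $\|\theta_k\|_2^2=O(k)$. Then $\|g_k\|_2^2=\Omega(1/k)$, a contradiction. ∎

## C Further Details of Section 4

### C.1 Proof of Theorem 3

At each state, one action has zero regret and one has the worst regret. Hence the uniform policy satisfies
$$\frac Wm\le G_{\rm unif}\le\frac{m-1}{m}W.\tag{7}$$
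A policy has all probabilities at least $t\ge0$ exactly when it has the form $[\pi,\mathrm{unif}]_{mt}$. By Lemma 1, $m\lambda=\inf_{W>0}G/G_{\rm unif}$. With (7), this gives $\lambda\le\beta_*\le(m-1)\lambda$.

In a mirrored MDP, $q_u(s,a)+q_u(s,\bar a)$ does not depend on $a$, so it equals $\max q_u(s,\cdot)+\min q_u(s,\cdot)$. Writing $\bar\sigma(a|s)=\sigma(\bar a|s)$, we obtain
$$G_\sigma+G_{\bar\sigma}=W.\tag{8}$$
In particular, $G_{\rm unif}=W/2$ and $\beta_*=m\lambda/2$.

To find an explanation, consider for a fixed $\sigma$ the linear program
$$\beta_\sigma=\max\Big\{\beta:\ x\ge0,\ \ \sum_ax(s,a)=1-\beta\ \ \forall s,\ \ \sum_{s,a}\rho(s)x(s,a)T(\cdot|s,a)+\beta z(\sigma)=b\Big\}.$$
Its value lies in $[0,1]$. Its dual minimizes $\langle\rho,y\rangle-\langle b,u\rangle$ subject to $y(s)\ge q_u(s,a)$ and $\langle\rho,y\rangle-\langle z(\sigma),u\rangle=1$.

If $\beta_\sigma<1$, complementary slackness gives $y(s)=\max_aq_u(s,a)$ at an optimal primal-dual pair. With $\pi=x/(1-\beta_\sigma)$, we then have $G_\pi(u)=0$, $G_\sigma(u)=1$ and $G(u)=\beta_\sigma$. Lemma 2 gives a $\beta_\sigma$-explanation.

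First solve the program for uniform $\sigma$. This yields $u$ with $W(u)>0$ and $G(u)=m\lambda G_{\rm unif}(u)$. (If $m\lambda=1$, any $u$ with $W(u)>0$ has this property.) Then solve it for a $\sigma$ with $G_\sigma(u)=W(u)$. By Lemma 1 and (7),
$$\beta_\sigma\le G(u)/W(u)\le(m-1)\lambda .$$
This is less than $1$ and at most $(m-1)\beta_*$. ∎

### C.2 One-Decision MDPs from Linear Forms

A *gadget* on $\mathbb R^d$ is a list $\ell=(\ell_1,\dots,\ell_m)$ of linear forms together with a probability vector $p$ on $[m]$. Giving it weight $\omega\ge0$ means multiplying its forms by $\omega$.

Given $J$ gadgets $(\ell_j,p_j)$, create one state for each gadget, with $P_0$ uniform on these states. Add absorbing states $s_0,\dots,s_d$ and put
$$T(s_i|j,a)=\frac1{d+1}+c\,\ell_{j,a}(e_i)\quad(i\ge1),\qquad T(s_0|j,a)=\frac1{d+1}-c\,\ell_{j,a}(\mathbf 1).$$
Here $c>0$ is small enough that all entries are positive. Let $\rho>0$ be the occupancy of the policy that plays $p_j$ at state $j$ and is uniform elsewhere.

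With $x_i=u(s_i)-u(s_0)$, the value $q_u(j,a)$ is $c\,\ell_{j,a}(x)$ plus a term independent of $a$. Therefore, up to one common positive factor,
$$G=\sum_j\Big(\max_a\ell_{j,a}(x)-\langle p_j,\ell_j(x)\rangle\Big),\qquad W=\sum_j\Big(\max_a\ell_{j,a}(x)-\min_a\ell_{j,a}(x)\Big).\tag{9}$$
For rational data, the construction takes polynomial time.

### C.3 Proof of Theorem 4 and Corollary 2

If $\beta_2\ge(m-1)\beta_1$, testing whether $\lambda\le\beta_1$ solves the problem by Theorem 3. Otherwise put $k=m-1$. Choose a rational $\beta$, a weight $\omega$ and an integer $K$ with
$$\beta_2<\beta<\min\{k\beta_1,\tfrac12\},\qquad\omega=\beta_1-\frac\beta k>0,\qquad K\ge\frac{8}{\omega(1/2-\beta)} .$$

We use the following form of Label Cover hardness [17, 18]. An instance is a bipartite multigraph $(X,Y,E)$ with maps $\phi_e:L\to R$. A labeling satisfies $e=(v,w)$ if $\phi_e$ sends the label of $v$ to the label of $w$. For every $\delta>0$, there are fixed finite sets $L,R$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges. Take $\delta=K^{-2}$, and let $\mu$ be the law of the endpoint $v\in X$ of a uniform edge.

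**Construction.** Let $\mathcal L$ be the linear space of collections of signed measures
$$y_v\in\mathbb R^L\ \ (v\in X),\qquad y_w\in\mathbb R^R\ \ (w\in Y),\qquad y_{\mathbf v}\in\mathbb R^{L^K}\ \ (\mathbf v\in X^K)$$
that satisfy two conditions:

- For each edge $e=(v,w)$, the measure $y_w$ is the image of $y_v$ under $\phi_e$.
- For each $\mathbf v$ and $i\in[K]$, the measure $y_{v_i}$ is the $i$th marginal of $y_{\mathbf v}$.

Gaussian elimination identifies $\mathcal L$ with some $\mathbb R^d$. We define two families of gadgets on it.

- For each edge $e=(v,w)$ and each $f:R\to[k]$, a *test* has forms $\big(0,-y_w(f^{-1}(1)),\dots,-y_w(f^{-1}(k))\big)$, probabilities $(1-\beta,\frac\beta k,\dots,\frac\beta k)$, and weight $1/(|E|k^{|R|})$.
- For each $\mathbf v\in X^K$ and $\mathbf l\in L^K$, a *penalty* has forms $(y_{\mathbf v}(\mathbf l),0,\dots,0)$, probabilities $(\frac12,\frac1{2k},\dots,\frac1{2k})$, and weight $\omega\mu^K(\mathbf v)$.

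There are polynomially many gadgets. With $N=\mathbb E_{\mathbf v\sim\mu^K}\|y_{\mathbf v}\|_1$, the penalties contribute $\omega N/2$ to $G$ and $\omega N$ to $W$.

**Completeness.** Encode a satisfying labeling by unit point masses, so that $N=1$. In every test, one of the last $k$ forms equals $-1$ and the others vanish. Hence
$$\beta_*\le\frac{\beta/k+\omega/2}{1+\omega}\le\beta_1 .$$
In particular, $W$ can vanish identically only for an unsatisfiable instance. In that case, which is easily detected, output instead a single penalty gadget on $\mathbb R$, which has $\beta_*=1/2$.

**Soundness.** Suppose that no labeling satisfies more than a fraction $K^{-2}$ of the edges. We show that $G-\beta W\ge0$ at every $y\in\mathcal L$.

*Step 1: the tests.* Before weighting, a test contributes
$$F(\ell)=(1-\beta)\max_a\ell_a+\beta\min_a\ell_a-\langle p,\ell\rangle$$
to $G-\beta W$. The function $F$ is $2$-Lipschitz in the maximum norm. At $\ell=(0,t,\dots,t)$, it equals $0$ if $t\le0$ and $(1-2\beta)t\ge0$ if $t>0$. Therefore
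$$F(\ell)\ge-2\max_i\big|y_w(f^{-1}(i))-y_w(R)/k\big| .$$
For uniform $f$, the variable $y_w(f^{-1}(i))$ has mean $y_w(R)/k$ and variance at most $\|y_w\|_2^2/k$. The expected maximum is thus at most $\|y_w\|_2$, and
$$G-\beta W\ge\omega\big(\tfrac12-\beta\big)N-2\,\mathbb E_e\|y_w\|_2 .\tag{10}$$

*Step 2: rounding.* Put $a_v=\|y_v\|_1$. Label the vertices independently with probabilities proportional to $|y_v|$ and $|y_w|$, and arbitrarily where the measure vanishes. Let $P_e$ be the probability that $e=(v,w)$ is satisfied, so that $\mathbb E_eP_e\le K^{-2}$.

The first condition defining $\mathcal L$ gives $\sum_{l\in\phi_e^{-1}(l')}|y_v(l)|\ge|y_w(l')|$ for each $l'\in R$, and hence $\|y_w\|_1\le a_v$. If $y_w\ne0$, it follows that $P_e\ge\|y_w\|_2^2/a_v^2$. In all cases,
$$\|y_w\|_2\le a_v\sqrt{P_e}.\tag{11}$$

*Step 3: large masses.* The second condition defining $\mathcal L$ gives $N\ge\mathbb E\max_{i\le K}a_{v_i}$. If $N=0$, then $a_v=0$ almost surely, and (10) and (11) finish the argument. Otherwise, Markov's inequality gives $\mu(a_v\le2N)^K\ge1/2$. Consider the $K$ disjoint events on which only the $i$th coordinate exceeds $2N$. They give
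$$N\ge K\,\mathbb E\big[a_v\mathbf 1\{a_v>2N\}\big]\,\mu(a_v\le2N)^{K-1}\ge\frac K2\,\mathbb E\big[a_v\mathbf 1\{a_v>2N\}\big].$$
Combining this with (11) and Jensen's inequality,
$$\mathbb E_e\|y_w\|_2\le2N\,\mathbb E_e\sqrt{P_e}+\mathbb E\big[a_v\mathbf 1\{a_v>2N\}\big]\le\frac{4N}K .$$
By (10) and the choice of $K$, we get $G\ge\beta W$. Thus $\beta_*\ge\beta>\beta_2$, which proves Theorem 4.

For Corollary 2 at a given strength $\beta$, apply the theorem with $\beta_1=3\beta/4$ and $\beta_2=\beta$, and use Theorem 1(c). Unboundedness is in NP, because it is certified by a deterministic $\sigma$ with $\beta_\sigma<\beta$. For $m=2$, we have $\beta_*=\lambda$. ∎

## D Further Details of Section 5

### D.1 Proof of Theorem 5

By (5),
$$\Delta(\pi)=\frac\gamma{1-\gamma}\sum_s\rho^\pi(s)\Big(\max_aq_{u^*}(s,a)-\sum_a\pi(a|s)q_{u^*}(s,a)\Big).$$
The summands are nonnegative and vanish outside decision states. Hence
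$$\Delta(\pi)\le\frac{\gamma}{1-\gamma}C_\pi G_\pi(u^*),\qquad\Delta_{\rm MCE}=\frac\gamma{1-\gamma}G(u^*).\tag{12}$$

For (a), equations (6) and (7) give $(1-m\lambda)G_{\pi^{\rm LP}}=G-m\lambda G_{\rm unif}\le G-\lambda W$. Substitute this into (12).

For (b), pass to a subsequence along which $(\pi_k,\sigma_k)\to(\pi,\sigma)$. By Theorem 2 and continuity, $[\pi,\sigma]_\beta$ matches $\rho$. If $\sigma_k(\bar a|s)>0$, then $\bar a$ minimizes $q_V(s,\cdot)$ at step $k$. Its mirror image $a$ then maximizes it, so $\pi_k(a|s)\ge1/m$. Thus $\bar\sigma_k\le m\pi_k$, and in the limit $\bar\sigma\le m\pi$.

By (8), $G_\sigma=W-G_{\bar\sigma}\ge W-mG_\pi$. Equation (6) now gives, for every $u$,
$$\big(1-(m+1)\beta\big)G_\pi(u)\le G(u)-\beta W(u).\tag{13}$$
Substituting into (12) proves (b).

Finally, in each case some matching policy $p$ satisfies $p\ge(1-\kappa)\pi$, with $\kappa=m\lambda$ or $\kappa=\beta$. Hence $\mathbb P[s_t=s\mid\pi]\le(1-\kappa)^{-t}\,\mathbb P[s_t=s\mid p]$. The discounted sum over $t\le\tau$ bounds $C_\pi$. ∎

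### D.2 Proof of Corollary 3

Let $u$ be the expert's value function. By Lemma 2, $W(u)>0$ and $G_{\pi^E}(u)=0$.

(a) Equation (6) gives $G\ge\epsilon G_{\rm unif}$, with equality at $u$. Hence $m\lambda=\epsilon$. Applying (6) to $p^\lambda$ gives $G_{\pi^{\rm LP}}(u)=0$. So $\pi^{\rm LP}$ is greedy for the expert's optimal value function.

(b) The mirror images of the actions of $\sigma^E$ are optimal, so $T_{\sigma^E}=2T_{\rm unif}-T_{\pi^E}$. Therefore $[\pi^E,\mathrm{unif}]_{2\epsilon}$ also matches $\rho$. The argument in (a) gives $m\lambda=2\epsilon$ and $G_{\pi^{\rm LP}}(u)=0$, and Theorem 3 gives $\beta_*=\epsilon$.

Since $G(u)=\epsilon W(u)$, inequality (13) at $\beta=\epsilon<1/(m+1)$ gives $G_\pi(u)=0$ for every accumulation point. By assumption, all greedy policies have transition matrix $T_{\pi^E}$. ∎

### D.3 Proof of Theorem 6

Let $n\ge\epsilon/\lambda_0$ be a multiple of $m$, and put $\omega=m(\epsilon-\lambda_0)/(1-m\epsilon)$. Let $\mathcal F$ be the set of maps $f:[n]\to[m]$ whose fibers all have size $n/m$. Apply Appendix C.2 to the following gadgets on $\mathbb R^n$.

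- For $j\in[n]$, the *main* gadget $j$ has forms $(0,\dots,0,-x_j)$ and weight $1$. Its last action has probability $\lambda_0$, and the other actions share the rest equally.
- For $f\in\mathcal F$, the *side* gadget $f$ has forms $\ell_a=-\sum_{j:f(j)=a}x_j$, uniform probabilities, and weight $\omega/|\mathcal F|$.

All probabilities are at least $\lambda_0$, and $G/W=\lambda_0$ at $x=\mathbf 1$. Hence $\lambda_0\le\lambda\le\beta_*\le\lambda_0$.

For each $i\in[n]$, define a policy $p_i$ as follows, sharing any remaining probability equally among the other actions:

- At main gadget $i$, the last action has probability $\epsilon$.
- At each other main gadget, the last action has probability $(n\lambda_0-\epsilon)/(n-1)\in[0,\lambda_0]$.
- At side gadget $f$, the action $f(i)$ has probability $\epsilon$.

To show that $p_i$ matches $\rho$, it suffices to compare the sum over all gadgets of the expected linear form. Under the original probabilities, each $-x_j$ has coefficient $\lambda_0+\omega/m$. Under $p_i$, the coefficient of $-x_i$ is $\epsilon(1+\omega)=\lambda_0+\omega/m$. The other coefficients are equal by symmetry, and all $n$ coefficients sum to $n\lambda_0+n\omega/m$ because the fibers have equal size. So each equals $\lambda_0+\omega/m$, and $z(p_i)=b$.

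Let the reward $\theta_i$ equal $1-\gamma$ at $s_i$ and $0$ elsewhere, so that its value functions have $x=e_i$. At main gadget $i$ and at every side gadget, $p_i$ mixes best actions with a worst action of weight $\epsilon$. At all other states, the actions tie. Hence $\theta_i$ belongs to an $\epsilon$-explanation with worst-case noise.

Up to a common positive factor, $\Delta_{\rm MCE}=\epsilon(1+\omega)$ for every $i$. Under $\theta_i$, a policy $\pi$ loses $\omega\,\mathbb E_f\,\pi(f(i)|f)$ on the side gadgets. The average of this loss over $i$ is $\omega/m$. For some $i$, therefore,
$$\frac{\Delta(\pi)}{\Delta_{\rm MCE}}\ge\frac{\omega/m}{\epsilon(1+\omega)}=\frac{1-\lambda_0/\epsilon}{1-m\lambda_0}.\qquad∎$$

### D.4 Necessity of the Conditions in Theorem 5(b)

Both examples have one initial state whose actions lead to distinct absorbing states, so $C_\pi=1$.

**Mirror condition.** Take three actions with rewards $(1,1,0)$ and demonstrated frequencies $(0.7,0.1,0.2)$. Then $\beta_*=0.1$ and $r=0.2$. At $\beta=0.05$, a limiting pair matches $\rho$, and its opponent uses only the player's least likely action. This must be the second action. Hence $\Delta(\pi)=\Delta_{\rm MCE}/0.95$, whereas the formula in Theorem 5(b) would give the factor $15/16$.

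**Threshold $1/3$.** Take two actions with rewards $(1,0)$ and demonstrated frequencies $(2/3,1/3)$. These come from an optimal expert with worst-case noise $\epsilon=\beta_*=1/3$. At $\beta=1/3$ and $\theta=0$, the uniform player and the opponent that takes the first action form an equilibrium pair that matches $\rho$. The iteration (2) can stay there forever, with $\Delta(\pi)=\frac32\Delta_{\rm MCE}$.
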